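# Worst-case error of nuclear norm image inpainting with and without a projection step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward–backward algorithms for image inpainting minimize a data misfit plus a multiple of the nuclear norm. Some also project each iterate onto the box of admissible intensities. We determine what the minimizers lose, in the worst case, by ignoring the box. Consider $n\times n$ images of rank at most $r$ with entries in $[-1,1]$, observed exactly on a mask of at most $nd$ pixels, where $2\le r\le d\le n/8$.

For every such mask we construct an image whose minimum nuclear norm completions all have mean squared error at least $c(r/d)^{1/2}$. We also construct an image on which every minimizer, for every penalty, has error at least $c(r/d)^{2/3}$. If pixels are sampled independently with probability $d/n$ and $20\log^2n\le d\le n/16$, then with high probability both bounds are attained up to a factor $C\min\{r,\log n\}$.

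On these random masks, the projected linesearch algorithm of Suantai, Noor, Kankam and Cholamjiak, with a suitable penalty, reaches the optimal error $O(r/d)$ for all such images at once. It does so even when the hypothesis of their convergence theorem fails. For fixed rank, the three worst-case errors on these masks therefore have the exact orders $d^{-1/2}$, $d^{-2/3}$ and $d^{-1}$.

**MSC:** 65K05; 90C25; 15A83; 94A08

**Keywords:** Forward–backward algorithm; Image inpainting; Nuclear norm; Box constraint; Worst-case error

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be an image whose pixels are known only on a set $\Omega$, called the mask. The nuclear norm model restores it by solving

$$\min_X\ f(X)+g(X),\qquad f(X)=\tfrac12\|P_\Omega X-Y\|_F^2,\quad g(X)=\mu\|X\|_*. \tag{1.1}$$

Here $P_\Omega$ sets the entries outside $\Omega$ to zero, $\mu>0$, and $Y=P_\Omega M$ unless noise is mentioned. For $\mu=0$ we read (1.1) as the problem of Candès and Recht [6],

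$$\min\{\|X\|_*:\ P_\Omega X=P_\Omega M\}. \tag{1.2}$$

We write $\mathrm{Sol}_\mu(M)$ for the solution set. For $\mu>0$, the forward–backward iteration converges to a point of this set, with suitable fixed steps [10, 20] or with a linesearch [3].

The model ignores the fact that intensities lie in a known interval, which we take to be $[-1,1]$. Let $\mathcal B=[-1,1]^{n\times n}$. Suantai, Noor, Kankam and Cholamjiak proposed the following way of using a constraint set such as $\mathcal B$.

**Algorithm 1.1** ([22, Algorithm 3.6]). Fix $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$, $\delta\in(0,\frac16)$ and $w^0\in\mathcal B$.

*Step 1.* Put
$$x^k=\operatorname{prox}_{\alpha_kg}(w^k-\alpha_k\nabla f(w^k)),\qquad y^k=\operatorname{prox}_{\alpha_kg}(x^k-\alpha_k\nabla f(x^k)),$$
where $\alpha_k$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which
$$\alpha_k\max\{\|\nabla f(w^k)-\nabla f(x^k)\|_F,\|\nabla f(x^k)-\nabla f(y^k)\|_F\}\le\delta(\|w^k-x^k\|_F+\|x^k-y^k\|_F).$$

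*Step 2.* Put $\xi^k=w^k-y^k-\alpha_k(\nabla f(w^k)-\nabla f(y^k))$ and
$$\eta_k=\left(\tfrac12-3\delta\right)\frac{\|w^k-x^k\|_F^2+\|x^k-y^k\|_F^2}{\|\xi^k\|_F^2}.$$
We read the quotient as $1$ if $\xi^k=0$.

*Step 3.* Let $w^{k+1}$ be the projection of $w^k-\gamma\eta_k\xi^k$ onto $\mathcal B$.

Those authors reported better restorations with this algorithm than with unprojected ones. Their convergence theorem [22, Theorem 3.7] assumes that $\mathcal B\cap\operatorname{argmin}(f+g)\ne\emptyset$. Under that hypothesis the limit is again a solution of (1.1), so the theorem cannot tell whether the box improves the restored image.

The same question arises in the theory of matrix completion. Negahban and Wainwright [21] impose an entrywise constraint, and Klopp [14] truncates the iterates. With $d$ random samples per row, they obtain mean squared error of order $r/d$ for bounded matrices of rank $r$, up to a logarithm in [21]. Chen et al. [8] showed that the constraint is unnecessary for a fixed, incoherent, well-conditioned matrix of bounded rank. The recent sharp results on exact recovery [11, 24] also concern incoherent matrices.

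Guarantees for all matrices on one mask use a max-norm program [13], a strengthened incoherence condition [4], or an entrywise constraint [7]. Krahmer and Stöger [15] showed that nuclear norm minimization can amplify adversarial noise. To our knowledge, the worst-case error of (1.1) and (1.2) over bounded low-rank images on a fixed mask has not been determined, even for exact data.

We answer this question in three steps.

- On **every** mask with at most $nd$ pixels, where $2\le r\le d\le n/8$, the worst-case error of (1.2) is at least $c(r/d)^{1/2}$. That of (1.1) is at least $c(r/d)^{2/3}$, even if $\mu$ is chosen with knowledge of the image (Theorem 3.3).
- On a random mask, if also $20\log^2n\le d\le n/16$, the worst-case error for each $0\le\mu\le d/\sqrt r$ is, with high probability,
$$\psi(\mu)=\frac{\mu^2r}{d^2}+\frac{\sqrt r}{\sqrt d+\mu} \tag{1.3}$$
up to a factor $C\min\{r,\log n\}$ (Theorem 3.7). Thus both exponents are sharp.
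- On the same masks, Algorithm 1.1 with $\mu$ a large constant multiple of $\sqrt d$ reaches the optimal error $O(r/d)$ in $O((n/d)\log d)$ iterations. No hypothesis on $\operatorname{argmin}(f+g)$ is needed (Theorem 3.8 and Corollary 4.1).

The first two results are the main contribution. In the third, the order $r/d$ is that of [14, 21], and linear convergence up to the statistical error is known for other gradient methods [1]. What is new there is that Algorithm 1.1 has these properties.

A $2\times2$ example shows the mechanism. If $0<\rho\le\varepsilon^2$ and $\varepsilon>0$, the nuclear norm of $\begin{pmatrix}x&\rho\\1&\varepsilon\end{pmatrix}$ is minimized at $x=\rho/\varepsilon$. A detail of size $\rho$ can therefore create an artifact of size $\sqrt\rho$. We embed about $r$ copies of this example in an arbitrary mask and bound the artifact without computing the minimizer.

Section 2 collects known tools, and Sect. 3 proves the main results. Section 4 compares the restored images, and Sect. 5 concludes.

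## 2 Preliminaries

We use the following notation.

- $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and entrywise maximum norms. For vectors, $\|\cdot\|$ is the Euclidean norm.
- $\mathcal M_r=\{M\in\mathcal B:\operatorname{rank}M\le r\}$ and $\mathrm{MSE}(X,M)=n^{-2}\|X-M\|_F^2$.
- $\tau_r(M)$ is the sum of all but the $r$ largest singular values of $M$.
- $[m]=\{1,\dots,m\}$, and $\mathbf 1_T$ is the indicator vector of $T$.
- A *random mask of degree $d$* contains each pixel independently with probability $p=d/n$.
- $c$ and $C$ are positive absolute constants that may change from line to line. Throughout, $n\ge2$.

**Lemma 2.1** ([23, 21]).

(i) *If $X=\tilde U\Sigma\tilde V^T$ is a compact singular value decomposition and $W\in\partial\|X\|_*$, then $\|W\|\le1$, $W\tilde V=\tilde U$ and $W^T\tilde U=\tilde V$.*

(ii) *For all $X$, $M$ and $r\ge1$,*
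$$\|X\|_*-\|M\|_*\ge\|X-M\|_*-3\sqrt r\,\|X-M\|_F-2\tau_r(M).$$

**Lemma 2.2** ([17]). *Every $M\in\mathcal M_r$ can be written as $U_0V_0^T$, where all rows of $U_0$ and $V_0$ have squared norm at most $\sqrt r$.*

**Lemma 2.3** ([18, Theorem 1.4]). *Let $z_1,\dots,z_m$ be independent, finitely supported random vectors with $\mathbb E\|z_j\|^2\le1$ and $\sum_j\mathbb Ez_jz_j^T\preceq I$. Then $\|\sum_jz_jz_j^T\|\le4$ with positive probability.*

In [18] the sum of expectations equals $I$. Adding deterministic vectors gives the form above.

**Lemma 2.4.** *Let $\chi_{ij}$, $i,j\in[m]$, be independent Bernoulli variables with mean $p$, and let $\phi(t)=\min\{t^2,1\}$. Let $\mathcal Z$ be a nonempty set of $m\times m$ matrices satisfying $\|Z\|_*\le\nu$ and $p\sum\phi(Z_{ij})\le v$. Put*
$$\Theta=\sup_{Z\in\mathcal Z}\Big|\sum_{i,j}(\chi_{ij}-p)\phi(Z_{ij})\Big|.$$
*Then, with independent random signs $\epsilon_{ij}$,*
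$$\mathbb E\Theta\le8\nu\,\mathbb E\|(\epsilon_{ij}\chi_{ij})\|\le C\nu\sqrt{pm+\log(2m)}.$$
*Moreover, for $y>0$ we have $\Theta\le C(\mathbb E\Theta+\sqrt{vy}+y)$ with probability at least $1-\exp(-y)$.*

These three estimates are, in order, symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12], the norm bound of [2], and Talagrand's inequality [19].

## 3 Main results

### 3.1 Structure of the minimizers

**Lemma 3.1.** *Let $\mu\ge0$, $M\in\mathcal M_r$, $X\in\mathrm{Sol}_\mu(M)$ and $\Delta=X-M$. Write $X=UV^T$ with $U=\tilde U\Sigma^{1/2}$ and $V=\tilde V\Sigma^{1/2}$, and let $u_i$, $v_j$ be the rows of $U$, $V$. There is a matrix $W$ supported on $\Omega$, with $\|W\|\le1$ and $P_\Omega\Delta=-\mu W$, such that the following hold.*

(i) *For all $i$ and $j$,*
$$\|u_i\|^2+\mu\|W_{i\cdot}\|^2=\langle W_{i\cdot},M_{i\cdot}\rangle,\qquad \|v_j\|^2+\mu\|W_{\cdot j}\|^2=\langle W_{\cdot j},M_{\cdot j}\rangle.$$

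(ii) $\|X\|_*+\mu\|W\|_F^2=\langle W,M\rangle\le\|M\|_*\le\|X\|_*+\sqrt r\,\|\Delta\|_F$.

(iii) *For every $L\in\mathbb R^{n\times n}$,*
$$\langle W,LM\rangle\le\langle M,LW\rangle+2\|L\|_F\|\Delta\|_F,\qquad \langle W,ML\rangle\le\langle M,WL\rangle+2\|L\|_F\|\Delta\|_F.$$

(iv) *The $m$th largest of the numbers $\|u_i\|^2$ is at most $\sqrt{rn/m}$. If every row has at most $2d$ observed pixels, then $\|u_i\|^2\le2d/(\sqrt d+\mu)$ for all $i$. The same statements hold for the columns and the $v_j$.*

*Proof.* The optimality condition of (1.1) or (1.2) gives $W\in\partial\|X\|_*$ supported on $\Omega$ with $P_\Omega\Delta=-\mu W$. By Lemma 2.1(i),
$$WX^T=UU^T,\qquad W^TX=VV^T.$$
Taking diagonal entries and using $X=M-\mu W$ on $\Omega$ proves (i).

Summing (i) gives the equality in (ii). The first inequality holds because $\|W\|\le1$. For the second, let $O$ be the partial isometry in the polar decomposition of $M$. Then $\|M\|_*=\langle O,X\rangle-\langle O,\Delta\rangle$ and $\|O\|_F\le\sqrt r$.

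Since $WX^T$ is symmetric, $\langle W,LX\rangle=\langle X,LW\rangle$. Substituting $X=M+\Delta$, we get
$$\langle W,LM\rangle=\langle M,LW\rangle+\langle\Delta,(L-L^T)W\rangle.$$
This proves the first inequality in (iii). The second follows by transposition.

Let $M_I$ be the restriction of $M$ to a set $I$ of $m$ rows. By (i),
$$\sum_{i\in I}\|u_i\|^2\le\|M_I\|_*\le\sqrt{rmn},$$
which gives the first claim in (iv). For the second, (i) gives $\|u_i\|^2\le\sqrt{2d}\,t-\mu t^2$ with $t=\|W_{i\cdot}\|\le1$. Hence $\sqrt d\,\|u_i\|^2\le\sqrt2\,d$ and $\mu\|u_i\|^2\le d/2$. Add these two inequalities. □

### 3.2 Lower bounds for every mask

We first record the error that no method can avoid.

**Lemma 3.2.** *Let $q\ge1$ be an integer and $q\le h\le n/4$. Suppose that a submatrix with at least $n/4$ rows and at least $3n/4$ columns has at most $h$ observed pixels in each row. Then some $M\in\mathcal M_q$ satisfies $P_\Omega M=0$ and $\mathrm{MSE}(0,M)\ge q/(16h)$.*

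*Proof.* Choose $q$ disjoint groups of $\lfloor n/(4h)\rfloor\ge n/(8h)$ rows of the submatrix. For each group, at least $n/2$ columns contain no observed pixel of that group. Let $M$ equal $1$ on these $q$ rectangles and $0$ elsewhere. □

For this image, $\mathrm{Sol}_\mu(M)=\{0\}$ for all $\mu$.

Suppose that $|\Omega|\le nd$ and $r\le d\le n/8$. At least $n/2$ rows have at most $2d$ observed pixels, and we call these rows *light*. Lemma 3.2 with $h=2d$ gives $M\in\mathcal M_r$ with
$$P_\Omega M=0,\qquad \mathrm{MSE}(0,M)\ge\frac r{32d}. \tag{3.1}$$
Since $M$ and $-M$ produce the same data, every method has worst-case error at least $r/(32d)$.

Call $\Omega$ *$d$-spread* if, in every submatrix with at least $n/4$ rows and at least $3n/4$ columns, the observed fraction of the pixels is at least $d/(4n)$.

**Theorem 3.3.** *Let $2\le r\le d\le n/8$, and let $\Omega$ be any mask with $|\Omega|\le nd$.*

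(i) *There is $M\in\mathcal M_r$ such that $\mathrm{MSE}(X,M)\ge c(r/d)^{1/2}$ for all $X\in\mathrm{Sol}_0(M)$.*

(ii) *There is $M\in\mathcal M_r$ such that $\mathrm{MSE}(X,M)\ge c(r/d)^{2/3}$ for all $\mu\ge0$ and all $X\in\mathrm{Sol}_\mu(M)$.*

(iii) *If $\Omega$ is $d$-spread, then for each $\mu\in[0,d/\sqrt r]$ there is $M\in\mathcal M_r$ such that $\mathrm{MSE}(X,M)\ge c\psi(\mu)$ for all $X\in\mathrm{Sol}_\mu(M)$.*

*Proof.* Let $q\in\{1,4,16,\dots\}$ be maximal with $2q\le r$, so that $q>r/8$. Put $\rho=\sqrt{q/d}$. The three claimed bounds are at most $2c$. By (3.1), we may therefore assume that $2\rho^{1/3}\le10^{-4}$.

*Step 1: selection of rows and columns.* For a set $S'$ of rows, let $\Gamma(S')$ be the set of columns that contain an observed pixel in $S'$. We build disjoint sets $S_1,\dots,S_q$ one after another, each starting empty.

While $|\Gamma(S_l)|<n/4$, take an unused light row $i$ with the largest number $m_i$ of observed pixels outside $\Gamma(S_l)$. If $m_i<2q$, abort. Otherwise let $J_i$ be the set of these $m_i$ columns, and add $i$ to $S_l$.

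The sets $J_i$, $i\in S_l$, partition $\Gamma(S_l)$, and
$$\sum_{i\in S_l}m_i=|\Gamma(S_l)|\le n/4+2d\le n/2. \tag{3.2}$$
Each added row has $m_i\ge2q$, so at most $n/4$ rows are used. At least $n/4$ light rows thus remain at all times.

If the process aborts, Lemma 3.2 with $h=2q$ gives an image with error at least $1/32$ for all $\mu$, and the theorem follows. Assume that it does not abort, and put
$$S=\bigcup_lS_l,\qquad h=\min_{i\in S}m_i\in[2q,2d].$$
Then $|S|\le qn/(2h)$. Let $\Gamma_0$ be the current set $\Gamma(S_l)$ just before a row with $m_i=h$ was added. We have $|\Gamma_0|<n/4$. By the greedy choice, every light row outside $S$ has at most $h$ observed pixels outside $\Gamma_0$. In particular,
$$h\ge3d/16\quad\text{if $\Omega$ is $d$-spread}. \tag{3.3}$$

Let $t=\lfloor n/(8q)\rfloor$, so that $n/16\le qt\le n/8$. Choose disjoint sets $R_1,\dots,R_q$ of $t$ light rows outside $S$. Choose disjoint sets $T_1,\dots,T_q$ of $t$ columns with
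$$T_l\cap(\Gamma(S_l)\cup\Gamma_0)=\emptyset.$$
This is possible because at least $n/4$ columns are eligible for each $l$. Write $R=\bigcup R_l$, $T=\bigcup T_l$ and $N=[n]\setminus T$. Then
$$\Omega\cap(S_l\times T_l)=\emptyset,\qquad |\Omega\cap(R\times T)|\le\frac{nh}8,\qquad \sum_{i\in S_l}|J_i\cap N|\ge\frac n8. \tag{3.4}$$

*Step 2: the image and a test matrix.* There are Hadamard matrices $H,H'$ of order $q$ such that all entries of $HH'^T$ are $\pm\sqrt q$. For $q=4$, obtain $H'$ from $H$ by negating one column. In general, take Kronecker powers.

Let $\pi:N\to[q]$ be a map to be chosen. For $l\in[q]$, define vectors $\mathbf a_l,\mathbf b_l,\mathbf c_l\in\mathbb R^n$ by
$$\mathbf a_l(i)=\sqrt{\frac{m_i}{2d}}\ \ (i\in S_l),\qquad \mathbf b_l(i)=H_{l'l}\ \ (i\in R_{l'}),\qquad \mathbf c_l(j)=H'_{\pi(j)l}\ \ (j\in N),$$
with all other entries zero. The $\mathbf b_l$ are orthogonal with $\|\mathbf b_l\|^2=qt$. By (3.2), $\|\mathbf a_l\|^2\le n/(4d)$.

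Define $Z_{ij}=\mathbf c_l(j)/\sqrt{m_i}$ for $i\in S_l$ and $j\in J_i\cap N$, and $Z_{ij}=0$ otherwise. Thus $Z$ is supported on $\Omega\cap(S\times N)$. Each column $z_j$ of $Z$ has at most one nonzero entry in each $S_l$, so $\|z_j\|^2\le q/h\le1$.

If the values $\pi(j)$ are independent and uniform, the orthogonality of the columns of $H'$ shows that $\sum_j\mathbb Ez_jz_j^T$ is diagonal, with entries at most $1$. By Lemma 2.3 we can fix $\pi$ so that
$$\|Z\|\le2,\qquad \|Z\|_F^2\le|S|\le\frac{qn}{2h}. \tag{3.5}$$

For a parameter $\varepsilon\in[\sqrt\rho,10^{-4}]$, let $M=M_1+M_2+M_3$, where
$$M_1=\sum_l\mathbf a_l\mathbf c_l^T,\qquad M_2=\sum_l\mathbf b_l\mathbf 1_{T_l}^T,\qquad M_3=\frac\varepsilon{\sqrt q}\sum_l\mathbf b_l\mathbf c_l^T.$$
These matrices are supported on the disjoint blocks $S\times N$, $R\times T$ and $R\times N$. Their entries have modulus at most $1$, $1$ and $\varepsilon$, respectively. The columns of $M$ lie in the span of the $\mathbf a_l$ and $\mathbf b_l$, so $M\in\mathcal M_{2q}\subset\mathcal M_r$. Using (3.4) for the last estimate, we have
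$$\|M_1\|_F\le\frac{\rho n}2,\qquad \|M_3\|_F\le\varepsilon n,\qquad \langle Z,M\rangle\ge\frac{qn}{8\sqrt{2d}}\ge\frac{\sqrt q\,n\rho}{12}. \tag{3.6}$$

Fix $\mu\ge0$ and $X\in\mathrm{Sol}_\mu(M)$, and take $W,U,V$ from Lemma 3.1. Put
$$E=\frac{\|X-M\|_F}n,\qquad \zeta=\frac{\mu\sqrt q}h,\qquad \omega_i=\frac{\langle W,M_i\rangle}{\sqrt q\,n}\quad(i=1,2,3).$$

*Step 3: a small penalty creates an artifact.* We claim that
$$\zeta\le\varepsilon^2\quad\Longrightarrow\quad E\ge c\rho/\varepsilon. \tag{3.7}$$
Consider the matrices
$$L=\frac1{\varepsilon\sqrt q\,t}\sum_l\mathbf a_l\mathbf b_l^T,\qquad L'=\frac\varepsilon{\sqrt q\,t}\sum_l\mathbf 1_{T_l}\mathbf c_l^T.$$
Since $qt\ge n/16$, we have $\|L\|_F\le2\sqrt q\,\rho/\varepsilon$ and $\|L'\|_F\le4\sqrt q\,\varepsilon$. Direct multiplication gives
$$LM=M_1+\frac{\sqrt q}\varepsilon\sum_l\mathbf a_l\mathbf 1_{T_l}^T,\qquad ML'=M_3.$$
The last sum vanishes on $\Omega$ by (3.4), so $\langle W,LM\rangle=\langle W,M_1\rangle$.

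The matrix $LW$ is supported on the rows $S$, where $M=M_1$.  The matrix $WL'$ is supported on the columns $N$, where $M=M_1+M_3$. With $x=\rho+4E$, Lemma 3.1(iii) and (3.6) therefore give
$$\omega_1\le\frac{\rho x}\varepsilon,\qquad \omega_3\le\varepsilon(4\varepsilon+2x). \tag{3.8}$$

We next show that $\omega_1$ and $\omega_3$ cannot both be small. Let the subscripts $S$ and $N$ denote restriction to those rows. Summing Lemma 3.1(i) over $i\in S$ and over $j\in N$ gives
$$\|U_S\|_F^2+\mu\|W_S\|_F^2=\sqrt q\,n\,\omega_1,\qquad \|V_N\|_F^2\le\sqrt q\,n(\omega_1+\omega_3).$$
Because $Z$ is supported on $\Omega\cap(S\times N)$,
$$\langle Z,M\rangle=\langle Z,UV^T\rangle+\mu\langle Z,W\rangle\le\|Z\|\,\|U_S\|_F\|V_N\|_F+\mu\|Z\|_F\|W_S\|_F.$$
The Cauchy–Schwarz inequality, (3.5) and (3.6) now yield
$$\frac{\rho^2}{144}\le\omega_1\Big(4\omega_1+4\omega_3+\frac\zeta2\Big). \tag{3.9}$$

Suppose that $\zeta\le\varepsilon^2$ and $x\le\rho/(4000\varepsilon)$. Since $\rho\le\varepsilon^2$, (3.8) shows that
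$$0\le\omega_1\le\frac{\rho^2}{4000\varepsilon^2},\qquad 4\omega_1+4\omega_3+\frac\zeta2\le17\varepsilon^2.$$
This contradicts (3.9). Hence $\rho+4E>\rho/(4000\varepsilon)$. Since $\varepsilon\le10^{-4}$, this proves (3.7).

*Step 4: a large penalty creates bias.* We claim that
$$E\ge\min\{1,\zeta\}/200. \tag{3.10}$$
We may assume that $E\le1/100$. The block $M_2$ has $q$ singular values equal to $t\sqrt q$, so $\|M\|_*\ge\|M_2\|_*\ge\sqrt q\,n/16$. Lemma 3.1(ii), applied with rank $2q$, gives
$$\omega_1+\omega_2+\omega_3\ge\tfrac1{16}-\sqrt2\,E.$$
The matrices $M_1$ and $M_3$ have rank at most $q$, so (3.6) gives $\omega_1\le\rho/2$ and $\omega_3\le\varepsilon$. Thus $\omega_2\ge1/32$. By (3.4),
$$\|W\|_F^2\ge\frac{\langle W,M_2\rangle^2}{\|P_\Omega M_2\|_F^2}\ge\frac{qn}{128h}.$$
Lemma 3.1(ii) also gives $\mu\|W\|_F^2\le\sqrt{2q}\,nE$. Therefore $E\ge\zeta/(128\sqrt2)$, which proves (3.10).

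*Step 5: choice of $\varepsilon$.* For (i), we have $\zeta=0$. Take $\varepsilon=\sqrt\rho$. Then (3.7) gives $E^2\ge c\rho$.

For (ii), take $\varepsilon=\rho^{1/3}$, which does not depend on $\mu$. If $\zeta\le\rho^{2/3}$, use (3.7), and otherwise use (3.10). In both cases $E^2\ge c\rho^{4/3}$.

For (iii), (3.3) shows that $\zeta\le4$ and that $\psi(\mu)$ is within constant factors of
$$\zeta^2+\frac{\rho^2}{\rho+\zeta}.$$
If $\zeta\le\rho^{2/3}$, the first term is at most twice the second. We then apply (3.7) with $\varepsilon^2=\rho+\zeta$. If $\zeta>\rho^{2/3}$, the first term is the larger one. We then apply (3.10) with $\varepsilon=\rho^{1/3}$. □

**Remark 3.4.** Part (ii) covers every rule for selecting $\mu$, because one image is bad for all values at once. By Lagrange duality it also covers the minimization of $\|X\|_*$ subject to a bound on $\|P_\Omega(X-M)\|_F$. For $r=2$, the images constructed above have entries in $[0,1]$.

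### 3.3 Upper bounds for random masks

We need two sampling inequalities. The first is the restricted strong convexity estimate of [14, 21], made uniform over submatrices.

**Lemma 3.5.** *There is an absolute constant $K\ge2$ such that a random mask has the following property with probability at least $1-n^{-3}$. For all $b>0$, all $m\in[n]$, and all $Z$ supported on at most $m$ rows and $m$ columns,*
$$p\sum_{i,j}\min\{Z_{ij}^2,b^2\}\le2\|P_\Omega Z\|_F^2+Kb\sqrt{pm+\log n}\,\|Z\|_*+Kb^2m\log\frac{3n}m. \tag{3.11}$$

*Proof.* By scaling, take $b=1$. Fix an $m\times m$ submatrix and a large constant $K_0$. Put
$$\lambda=\sqrt{pm+\log n},\qquad y=6m\log(3n/m),\qquad v_l=2^lK_0y,\qquad v(Z)=p\sum\phi(Z_{ij}).$$
Let $\mathcal Z_l$ consist of the matrices supported on this submatrix with $v(Z)\le v_l$ and $\|Z\|_*\le v_l/(K_0\lambda)$.

Suppose that $Z$, supported on the submatrix, violates (3.11) with $K=6K_0$. Then $v_l/2<v(Z)\le v_l$ for some $l\ge1$, and $Z\in\mathcal Z_l$. With $\chi$ the indicator of $\Omega$, we also have
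$$\sum(p-\chi_{ij})\phi(Z_{ij})>v(Z)/2>v_l/4.$$
Apply Lemma 2.4 with $2^ly$ in place of $y$. The supremum of the left side over $\mathcal Z_l$ is at most $Cv_lK_0^{-1/2}\le v_l/4$, except with probability $\exp(-2^ly)$. The sum of these probabilities over $l\ge1$ is at most $\exp(-y)$.

There are at most $\exp(y/3)$ submatrices of size $m$, and $y\ge6\log(3n)$. A union bound over the submatrices and over $m$ finishes the proof. □

The second inequality gives the right power of $r$. Its proof encodes a matrix by a sequence of Bregman projections. Covering numbers were derived from such iterative corrections by Zhang [25], and a closely related entropic method is used for restricted isometries by Burstein, Iosevich and Krause [5]. The joint bounds on diagonal and trace come from [12], and the log-determinant potential from [9].

**Lemma 3.6.** *With probability at least $1-2n^{-3}$, a random mask has the following property. If $G$ is a positive semidefinite $2n\times2n$ matrix with upper right block $Z$, then*
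$$p\|Z\|_F^2\le C\|P_\Omega Z\|_F^2+C\log n\cdot\max_iG_{ii}\cdot\operatorname{tr}G. \tag{3.12}$$

*Proof.* By homogeneity, assume that $\max_iG_{ii}=1$. Let $\mathcal G$ be the compact convex set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most $1$. Write $\bar A$ for the upper right block of $A$.

Let $D$ be the Bregman distance of $\Phi(A)=-\log\det(I+A)$. For $A\in\mathcal G$ and symmetric $Q$,
$$\Phi''(A)[Q,Q]=\|(I+A)^{-1/2}Q(I+A)^{-1/2}\|_F^2\ge\frac{Q_{ij}^2}{(1+A_{ii})(1+A_{jj})}\ge\frac{Q_{ij}^2}4.$$
Consequently, on $\mathcal G$,
$$D(A',A)\ge\tfrac18\|A'-A\|_\infty^2,\qquad D(G,0)=\operatorname{tr}G-\log\det(I+G)\le\operatorname{tr}G. \tag{3.13}$$

Let $\mathcal T=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$, and let $t_*\le1/n$ be its least element. A *letter* is a tuple $(i,j,s,t)\in[n]^2\times\{\pm1\}\times\mathcal T$. Since $|\mathcal T|\le n$, there are at most $n^4$ letters.

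We assign a matrix in $\mathcal G$ to every word. The empty word receives $0$. If a word receives $A$, then its extension by $(i,j,s,t)$ receives the minimizer of $D(\cdot,A)$ on
$$\{A'\in\mathcal G:\ s(\bar A'-\bar A)_{ij}\ge t\}. \tag{3.14}$$
If this set is empty, the extension receives $A$. These matrices do not depend on $\Omega$.

For a fixed set $I$ of pixels, $\mathbb E\exp(-|I\cap\Omega|)\le\exp(-p|I|/2)$. Hence
$$p|I|\le2|I\cap\Omega|+16m\log n \tag{3.15}$$
fails with probability at most $n^{-8m}$. We require (3.15) for all sets $I=\{|\bar A_{ij}|\ge2t\}$, where $t\in\mathcal T$ and $A$ is assigned to a word of length $m$. The case $m=0$ is trivial. The total failure probability is at most $\sum_{m\ge1}n^{1+4m-8m}\le2n^{-3}$.

Now build a word for $G$, starting from $A_0=0$. While $\|Z-\bar A_m\|_\infty\ge t_*$, choose an entry $(i,j)$ of $Z-\bar A_m$ of largest modulus, and let $s$ be its sign. Let $t_m$ be the largest element of $\mathcal T$ not exceeding that modulus. Append $(i,j,s,t_m)$ to obtain $A_{m+1}$.

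The matrix $G$ belongs to the set (3.14). The Pythagorean inequality for Bregman projections and (3.13) give
$$D(G,A_{m+1})\le D(G,A_m)-D(A_{m+1},A_m)\le D(G,A_m)-t_m^2/8.$$
Thus $\sum_mt_m^2\le8\operatorname{tr}G$, and the process stops.

For $t\in\mathcal T$, let $m(t)$ be the first index with $\|Z-\bar A_m\|_\infty<t$. All earlier indices have $t_m\ge t$. Therefore
$$\sum_{t\in\mathcal T}t^2m(t)\le\sum_m\sum_{t\le t_m}t^2\le11\operatorname{tr}G. \tag{3.16}$$
The set $I$ associated with $A_{m(t)}$ and $t$ contains $\{|Z_{ij}|\ge3t\}$ and is contained in $\{|Z_{ij}|\ge t\}$. By (3.15),
$$p\,\#\{(i,j):|Z_{ij}|\ge3t\}\le2\,\#\{(i,j)\in\Omega:|Z_{ij}|\ge t\}+16m(t)\log n.$$
Multiply by $t^2$ and sum over $\mathcal T$. For $|z|\le1$,
$$z^2\le9t_*^2+36\sum_{3t\le|z|}t^2,\qquad \sum_{t\le|z|}t^2\le\tfrac43z^2.$$
Together with (3.16), $n^2t_*^2\le1$ and $\operatorname{tr}G\ge1$, these inequalities prove (3.12). □

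**Theorem 3.7.** *Let $20\log^2n\le d\le n/16$, and let $\Omega$ be a random mask of degree $d$. With probability at least $1-1/n$, the following hold for all $2\le r\le d$ and $0\le\mu\le d/\sqrt r$.*

(i) *For all $M\in\mathcal M_r$ and all $X\in\mathrm{Sol}_\mu(M)$,*
$$\mathrm{MSE}(X,M)\le C\left(\frac{\mu^2r}{d^2}+\min\{r,\log n\}\,\frac{\sqrt r}{\sqrt d+\mu}\right).$$

(ii) *There is $M\in\mathcal M_r$ such that $\mathrm{MSE}(X,M)\ge c\psi(\mu)$ for all $X\in\mathrm{Sol}_\mu(M)$.*

*Proof.* By Chernoff's bounds, all rows and columns have at most $2d$ observed pixels, except with probability $2n\exp(-d/3)$. Likewise, $\Omega$ is $2d$-spread, except with probability $4^n\exp(-3nd/128)$. These two events and those of Lemmas 3.5 and 3.6 hold together with probability at least $1-1/n$.

Part (ii) is then Theorem 3.3(iii) with $2d$ in place of $d$.

For (i), use the notation of Lemma 3.1, and put
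$$E=\frac{\|\Delta\|_F}n,\qquad \Lambda=\frac{2d}{\sqrt d+\mu}.$$
Our assumptions give $\sqrt r\le\Lambda\le2\sqrt d$. By Lemma 3.1(iv), all $\|u_i\|^2$ and $\|v_j\|^2$ are at most $\Lambda$. Lemmas 3.1(ii) and 2.1(ii) give
$$\|X\|_*\le\|M\|_*\le n\sqrt r,\qquad \|P_\Omega\Delta\|_F^2\le\mu\sqrt r\,nE,\qquad \|\Delta\|_*\le3\sqrt r\,nE. \tag{3.17}$$

*The factor $\log n$.* Write $M=U_0V_0^T$ as in Lemma 2.2. Let $G$ be the Gram matrix of the rows of $\begin{pmatrix}U&U_0\\V&-V_0\end{pmatrix}$. Its upper right block is $\Delta$, its diagonal entries are at most $2\Lambda$, and its trace is at most $4n\sqrt r$. By (3.12) and (3.17),
$$ndE^2\le C\mu\sqrt r\,nE+C\Lambda n\sqrt r\log n.$$
Hence $E^2\le C(\mu^2r/d^2+\Lambda\sqrt r\log n/d)$.

*The factor $r$.* Order the rows and columns so that $\|u_i\|$ and $\|v_j\|$ are nonincreasing. Let $\ell=\lfloor\log_2d\rfloor$ and $m_l=\lceil2^{-l}n\rceil\le2^{1-l}n$ for $0\le l\le\ell$. Let $\Delta^l$ be the restriction of $\Delta$ to $[m_l]^2\setminus[m_{l+1}]^2$ if $l<\ell$, and to $[m_\ell]^2$ if $l=\ell$. Then $\|\Delta^l\|_*\le2\|\Delta\|_*$.

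On the $l$th piece, one of $\|u_i\|^2$ and $\|v_j\|^2$ is at most $3\sqrt r\,2^{l/2}$. For $l<\ell$ this follows from Lemma 3.1(iv), and for $l=\ell$ it follows from $\Lambda\le2\sqrt d$. Since $|\Delta_{ij}|\le\|u_i\|\|v_j\|+1$, we obtain
$$\|\Delta^l\|_\infty\le b_l:=3(\Lambda\sqrt r)^{1/2}\,2^{l/4}.$$
Using $d\ge\log^2n$, we have
$$\sum_lb_l\sqrt{pm_l+\log n}\le C(\Lambda\sqrt r)^{1/2}\big(\sqrt d+d^{1/4}\sqrt{\log n}\big)\le C(\Lambda d\sqrt r)^{1/2},$$
$$\sum_lb_l^2m_l\log(3n/m_l)\le C\Lambda n\sqrt r.$$
Apply (3.11) to each $\Delta^l$ with $b=b_l$ and $m=m_l$, and add. By (3.17),
$$ndE^2\le2\mu\sqrt r\,nE+C(\Lambda d\sqrt r)^{1/2}\sqrt r\,nE+C\Lambda n\sqrt r.$$
Hence $E^2\le C(\mu^2r/d^2+\Lambda r^{3/2}/d)$. The two bounds together prove (i). □

### 3.4 The projected algorithm

We now allow noise and images of arbitrary rank. The constants $c'$ and $C'$ below depend only on $\sigma,\theta,\gamma,\delta$, and $K$ is the constant of Lemma 3.5.

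**Theorem 3.8.** *Let $\log n\le d\le n$, and let $\Omega$ be a random mask of degree $d$. With probability at least $1-n^{-3}$, the following holds for all $\mu\ge2K\sqrt d$, all $M\in\mathcal B$, and all data $Y=P_\Omega Y$ with $\|Y-P_\Omega M\|\le\mu/2$. For every $w^0\in\mathcal B$, $r\ge1$ and $k\ge0$, the iterates of Algorithm 1.1 satisfy*
$$\mathrm{MSE}(w^k,M)\le4(1-c'p)^k+C'\left(\frac{\mu^2r}{d^2}+\frac{\mu\,\tau_r(M)}{nd}\right).$$

*Proof.* We work on the event of Lemma 3.5 and compare the iterates with $M$, which need not be a minimizer. Put
$$F=f+g,\qquad \beta=\min\Big\{1,\frac\delta{4\sigma}\Big\},\qquad \mathcal R=\frac{640\mu^2r}{\beta^2p^2}+\frac{32\mu\,\tau_r(M)}{\beta p}.$$
We first show that, for all $X$ and all $w\in\mathcal B$,
$$F(X)-F(M)\ge\frac{\beta p}{16}\big(\|w-M\|_F^2-\mathcal R\big)-\beta p\|w-X\|_F^2. \tag{3.18}$$

Let $\Delta=X-M$ and $Q=\sum\min\{\Delta_{ij}^2,4\}$. Inequality (3.11) with $m=n$ and $b=2$ gives
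$$pQ\le2\|P_\Omega\Delta\|_F^2+2\mu\|\Delta\|_*+\mu^2/p.$$
Combining this with Lemma 2.1(ii) and the assumption on $Y$, we get
$$\begin{aligned}F(X)-F(M)&\ge\tfrac12\|P_\Omega\Delta\|_F^2+\tfrac\mu2\|\Delta\|_*-3\mu\sqrt r\,\|\Delta\|_F-2\mu\tau_r(M)\\&\ge\frac{pQ}4-\frac{\mu^2}{4p}-3\mu\sqrt r\,\|\Delta\|_F-2\mu\tau_r(M).\end{aligned}$$

Write $a=\|w-M\|_F$ and $h=\|w-X\|_F$, so that $\|\Delta\|_F\le a+h$. Since $w,M\in\mathcal B$,
$$|(w-M)_{ij}|\le\min\{|\Delta_{ij}|,2\}+|(w-X)_{ij}|.$$
Hence $Q\ge\beta Q\ge\beta(a^2/2-h^2)$. Now (3.18) follows from
$$3\mu\sqrt r\,a\le\frac{\beta p}{16}a^2+\frac{36\mu^2r}{\beta p},\qquad 3\mu\sqrt r\,h\le\frac{3\beta p}4h^2+\frac{3\mu^2r}{\beta p}.$$

Next consider one iteration, and omit the index $k$. Since $\nabla f$ is $1$-Lipschitz, the linesearch accepts every $\alpha\le\delta$. Thus $\min\{\sigma,\theta\delta\}\le\alpha\le\sigma$. Put
$$u=w-x,\qquad v=x-y,\qquad s=\|u\|_F^2+\|v\|_F^2,\qquad \ell=\|u\|_F+\|v\|_F.$$
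We have $\xi=\xi_1+\xi_2$, where
$$\xi_1=u-\alpha P_\Omega u\in\alpha\partial F(x),\qquad \xi_2=v-\alpha P_\Omega v\in\alpha\partial F(y).$$
The linesearch gives $\|\xi_1-u\|_F\le\delta\ell$ and $\|\xi_2-v\|_F\le\delta\ell$.

By monotonicity of $\partial F$, $\langle\xi,v\rangle\ge2\langle\xi_2,v\rangle$, so $\|\xi\|_F\ge2\|v\|_F-2\delta\ell$. The triangle inequality gives $\|\xi\|_F\ge\|u\|_F-\|v\|_F-2\delta\ell$. Adding these bounds yields $\|\xi\|_F\ge\ell/6$. We also have $\|\xi\|_F\le4\ell/3$. Therefore, including the case $\xi=0$,
$$\eta\|\xi\|_F^2=\left(\tfrac12-3\delta\right)s,\qquad \tfrac14\left(\tfrac12-3\delta\right)\le\eta\le18. \tag{3.19}$$

Since $\ell^2\le2s$,
$$\langle\xi_1,u\rangle+\langle\xi_2,u+v\rangle\ge\frac s2+\frac12\|u+v\|_F^2-\delta\ell\big(\|u\|_F+\|u+v\|_F\big)\ge\left(\tfrac12-\sqrt2\,\delta-\delta^2\right)s.$$
The right side is at least $\eta\|\xi\|_F^2+\delta s$. The subgradient inequalities at $x$ and $y$ now give
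$$\langle\xi,w-M\rangle\ge\eta\|\xi\|_F^2+\delta s+\alpha\big(F(x)+F(y)-2F(M)\big).$$

Apply (3.18) to $X=x$ and $X=y$. In both cases $\|w-X\|_F^2\le2s$, and $4\alpha\beta p\le\delta$. Hence
$$\langle\xi,w-M\rangle\ge\eta\|\xi\|_F^2+\frac{\alpha\beta p}8\big(\|w-M\|_F^2-\mathcal R\big).$$
The projection onto $\mathcal B$ does not increase the distance to $M$, and $\gamma<2$. It follows that
$$\|w^{k+1}-M\|_F^2-\mathcal R\le\Big(1-\frac{\gamma\eta_k\alpha_k\beta p}4\Big)\big(\|w^k-M\|_F^2-\mathcal R\big).$$
By (3.19), the factor lies in $[0,1-c'p]$. Take positive parts, iterate, and use $\|w^0-M\|_F^2\le4n^2$. □

## 4 Application to image inpainting

For two restorations $w$ and $X$ of the same image $M$, the gain of $w$ over $X$ in peak signal-to-noise ratio is
$$10\log_{10}\big(\mathrm{MSE}(X,M)/\mathrm{MSE}(w,M)\big)\ \text{dB}.$$

**Corollary 4.1.** *Let $20\log^2n\le d\le n/16$ and $2\le r\le d$, and let $\Omega$ be a random mask of degree $d$. Run Algorithm 1.1 on exact data with $\mu_0=2K\sqrt d$ for $k\ge C'(n/d)\log d$ iterations. With probability at least $1-1/n$, the following hold.*

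(i) *$\mathrm{MSE}(w^k,M)\le C'r/d$ for all $M\in\mathcal M_r$. No method has worst-case error below $r/(64d)$ on this class.*

(ii) *For some $M\in\mathcal M_r$, the gain of $w^k$ over every point of $\bigcup_{\mu\ge0}\mathrm{Sol}_\mu(M)$ is at least $\frac{10}3\log_{10}(d/r)-C'$ dB.*

(iii) *If $d/r\ge C$, then for some $M\in\mathcal M_r$ the gain of $w^k$ over every point of $\mathrm{Sol}_{\mu_0}(M)$ is at least $5\log_{10}(d/r)-C'$ dB. For this image, $\mathcal B\cap\mathrm{Sol}_{\mu_0}(M)=\emptyset$.*

*Proof.* We work on the event in the proof of Theorem 3.7. Part (i) follows from Theorem 3.8 and from (3.1) with $2d$ in place of $d$. Part (ii) follows from (i) and Theorem 3.3(ii).

If $d/r\ge4K^2$, then $\mu_0\le d/\sqrt r$. Theorem 3.7(ii) gives an image on which all points of $\mathrm{Sol}_{\mu_0}(M)$ have error at least $c\sqrt{r/d}$. This proves the first claim in (iii).

Suppose that one of these points lies in $\mathcal B$. Algorithm 1.1 started there never moves. Theorem 3.8, with any fixed numerical choice of the parameters, then bounds its error by $Cr/d$. This is a contradiction when $d/r$ is large. □

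Thus the hypothesis of [22, Theorem 3.7] can fail for exact low-rank data, and Algorithm 1.1 can then outperform every minimizer of (1.1). Table 1 summarizes the results. Its second row follows from Theorem 3.3(ii) and Theorem 3.7(i) with $\mu=d^{2/3}r^{-1/6}$.

**Table 1** Worst-case mean squared error over $\mathcal M_r$ for exact data, up to constant factors

| Restoration | Lower bound, every mask of Theorem 3.3 | Upper bound, random mask of Theorem 3.7 |
|---|---|---|
| Solution of (1.2) | $(r/d)^{1/2}$ | $\min\{r,\log n\}\,(r/d)^{1/2}$ |
| Solution of (1.1), best $\mu$ | $(r/d)^{2/3}$ | $\min\{r,\log n\}\,(r/d)^{2/3}$ |
| Algorithm 1.1, as in Corollary 4.1 | $r/d$ | $r/d$ |

**Remark 4.2.** The images in the lower bounds depend on the mask, so there is no conflict with guarantees for a fixed image and an independent mask, such as [8]. The lower bounds concern the minimizers themselves. They make no claim about minimizers that are clipped afterwards, or about iterations that are stopped early. The constants are not optimized, and the results compare orders of magnitude rather than predict the gain on a particular photograph.

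## 5 Conclusion

We determined the worst-case error of nuclear norm inpainting for bounded square images of rank at most $r$, with exact data and in the ranges of Theorems 3.3 and 3.7. For fixed $r\ge2$, it has order $d^{-1/2}$ for exact completion and $d^{-2/3}$ for the best penalty. Random masks attain these orders, and no mask of the same size improves them. On random masks, the projected forward–backward algorithm attains the optimal order $d^{-1}$, even when no minimizer lies in the box. For growing rank, a factor $\min\{r,\log n\}$ remains between our upper and lower bounds for the unprojected models.
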